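\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\arccosh}{\operatorname{arccosh}}
\newcommand{\arcsinh}{\operatorname{arcsinh}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}}
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}}
\newcommand{\done}{\hfill$\Box$}
\begin{document}

\title{Effect of sampling on the resolution of drift in superpositions of continuous time AR(1) processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A superposition of an unknown number of continuous time AR(1) processes is sampled $n$ times, with successive samples at least $\delta$ apart. We determine how much of its behaviour below the time scale $\delta$ can be recovered by the best sampling scheme, adaptive schemes included. For every constraint on the spacings, the minimax mean squared error for the covariance at an unobservable lag $t$ is $n^{-\omega(t)+o(1)}$, where $\omega(t)$ is the harmonic measure of the set of observable lags. Real drifts have a sharp resolution limit. It equals $(\log n)/(\pi\delta)$ for truncated Poisson sampling, which is optimal, and only $(2\log\log n)/\delta$ for uniform sampling. We also find the exact asymptotic minimax error for the spectral density. The upper bounds are attained by distribution free moment estimators.
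\end{abstract}

\section{Introduction}

An instrument that records a continuous time process needs some time $\delta>0$ between two readings. The process, however, may contain components that decay much faster than this. Relaxation measurements and volatility series are commonly described by several time scales, whose number is unknown. One would like to know how fast a component can be and still be recovered, and how the sampling times should be chosen.

A continuous time AR(1) process, or Ornstein-Uhlenbeck process, with drift $\alpha$ has correlation function $e^{-\alpha|t|}$. A superposition of independent processes of this kind (Barndorff-Nielsen, 2001), scaled to have unit variance, has covariance
\begin{equation}\label{cov}
C_\mu(t)=\int \re e^{-\alpha|t|}\,\mu(d\alpha).
\end{equation}
We call the probability measure $\mu$ the drift distribution. Complex values of $\alpha$ describe components that oscillate as they decay. With real drifts, (\ref{cov}) is also the correlation function of any square integrable function of a reversible Markov process. Berg and Song (2023) use the discrete time version of this fact to estimate covariances at observed lags.

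If there is no constraint, Poisson sampling identifies every spectrum and allows consistent estimation (Shapiro and Silverman, 1960; Masry, 1978). Srivastava and Sengupta (2011) proved that no point process with a minimum separation identifies all spectra. Srivastava and Li (2013) then asked what the separation does to drift estimation. For a single AR(1) process they gave a moment estimator based on the Laplace transform of the spacing density, studied it under Poisson and truncated Poisson sampling, and noted that the best spacing density is unknown. In parametric models of that kind the spacing distribution affects the constant in the asymptotic variance (see also A\"{\i}t-Sahalia and Mykland, 2003). For a directly observed scalar diffusion, Chorowski and Trabs (2016) found the same nonparametric rates under random and uniform sampling.

We show that for superpositions the sampling scheme determines the rate itself, and we find the best rate under an arbitrary constraint on the spacings. Uniform sampling recovers the covariance at a lag $t<\delta$ only logarithmically. Any fixed amount of continuous jitter gives a polynomial rate. Under the sole constraint of minimum separation, and for real drifts, the best mean squared error has the exact order
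$$n^{-\omega}(\log n)^{\omega-1},\qquad \omega=\frac2\pi\arcsin\frac t\delta .$$
We also obtain an analogue of the Nyquist frequency for the drift: a threshold below which the drift distribution can be estimated, and above which only its total mass can.

The proofs draw on the theory of stable analytic continuation, where power laws governed by harmonic measure are classical (Ransford, 1995; Trefethen, 2020). The closest work is that of Brown and Grabovsky (2024). They found an arcsine exponent for the deterministic extrapolation of a completely monotone function to the right of an interval, and our arcsine corresponds to theirs under the map $z\mapsto 1/z$. Extrapolation to the left is impossible in their setting. Here the finite variance makes it possible. We also borrow Carleman's continuation formula (Aizenberg, 1993), the use of Blaschke products as extremal functions (Fisher and Micchelli, 1980), and the link between minimax risk and moduli of continuity (Donoho and Liu, 1991), which Polyanskiy and Wu (2019) combine with complex analysis for mixture models. The separation of neighbouring decay rates is a different question, studied by McWhirter and Pike (1978) and Zhang (2026). To our knowledge, the minimax results and resolution limits below are new.

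\section{Estimation of the drift distribution}\label{s2}

Fix $a>0$, $M\ge2$ and $0\le\psi<\pi/2$, and let
$$\Lambda=\{0\}\cup\{\alpha\ne0:|\arg\alpha|\le\psi\},\qquad V=\{z\ne0:|\arg z|<\pi/2-\psi\}.$$
A drift distribution is a probability measure on $a+\Lambda$. The case $\psi=0$ is that of real drifts $\alpha\ge a$. There is no upper bound on the drifts or on their number. The function $C_\mu$ extends from $(0,\infty)$ to $V$ as $\frac12\int(e^{-\alpha z}+e^{-\bar\alpha z})\mu(d\alpha)$, which is analytic and bounded by $1$.

Let $\cP$ be the class of measurable stationary processes $X$ with mean zero and covariance $C=C_\mu$, for some drift distribution $\mu$, such that
\begin{equation}\label{four}
|Cov(X_sX_{s'},X_uX_{u'})|\le Me^{-a(u-s')},\qquad s\le s'\le u\le u'.
\end{equation}
By the formula for normal fourth moments, $\cP$ contains the Gaussian process with covariance $C_\mu$ for every $\mu$. It also contains every standardized function, with fourth moment at most $M$, of a stationary reversible Markov process with spectral gap at least $a$.

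Let $\cE\subset[\delta,\infty)$ be a nonempty closed set of permitted spacings. A sampling scheme produces times $0=t_0<\dots<t_n$ with $\Delta_k=t_k-t_{k-1}\in\cE$. The spacing $\Delta_k$ may be any measurable function of $X_{t_0},\dots,X_{t_{k-1}}$ and of a random element $U$ independent of $X$. It may not depend on unsampled values of the process. The data are $U$ and the sampled values. Every observed positive lag belongs to the closed set
$$S=\{x_1+\dots+x_j:\ j\ge1,\ x_1,\dots,x_j\in\cE\}.$$
The minimax error for a real parameter $\theta$ is
$$R_n(\theta)=\inf_{\rm schemes}\ \inf_{\hat\theta}\ \sup_{X\in\cP}\big\{E(\hat\theta-\theta)^2\big\}^{1/2}.$$

Suppose now that the scheme is a renewal scheme, that is, the spacings are independent of $X$ and of one another, with a common law $Q$. For a weight function $r$ define
$$T_n(r)=\frac1n\sum_{k=1}^n r(\Delta_k)X_{t_{k-1}}X_{t_k}.$$
The choice $r=1$ gives the sample moment of Srivastava and Li (2013). We match a slowly growing number of such moments. Fix $L>\delta$ and write $\|F\|_Q^2=\int_{[\delta,L]}F^2dQ$. Let $(p_j)$ be an orthonormal basis, for this norm, of the polynomials of degree at most $\log^2n$, and set $p_j=0$ outside $[\delta,L]$. The moment estimator $\hat\mu$ is a drift distribution that minimizes
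\begin{equation}\label{est}
\Big\|C_\mu-\sum_jT_n(p_j)p_j\Big\|_Q
\end{equation}
to within $1/n$. To make it measurable, choose it from a countable family whose covariances are dense for this norm.

\section{Optimality of the moment estimator}\label{s3}

We begin with two bounds, in which $K$ depends only on $a$, $\delta$ and $M$.

\head{Proposition 1.} {\it For a renewal scheme, $X\in\cP$ and $r\in L^2(Q)$,
$$E[T_n(r)]=\int rC\,dQ,\qquad Var[T_n(r)]\le\frac Kn\int r^2dQ .$$}

\head{Proposition 2.} {\it Suppose that $|C_{\mu_0}(x)-C_{\mu_1}(x)|\le\varepsilon e^{-ax}$ for all $x\in S$. Then, for every sampling scheme, the Kullback-Leibler divergence between the laws of the data under the two corresponding Gaussian processes is at most $Kn\varepsilon^2$.}

\bigskip
For $z\in V\setminus S$, let $\omega(z)$ be the probability that a planar Brownian motion started at $z$ hits $S$ before it leaves $V$. This is the harmonic measure of $S$ in $V\setminus S$. It is positive if and only if $S$ has positive logarithmic capacity, as it does whenever $\cE$ contains an interval.

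\head{Theorem 1.} {\it For every $\cE$, every $\psi$ and every $t\in(0,\infty)\setminus S$,
$$R_n(C(t))=n^{-\omega(t)/2+o(1)}.$$
The same holds for the larger class in which (\ref{four}) and the unit variance are retained, but $C$ is only required to have an analytic extension to $V$ bounded by $1$.}

\bigskip
The larger class covers partially observed vector AR(1) processes of any dimension. Let $Y$ be a Gaussian such process with drift matrix $\mathbf A$, in coordinates where its stationary covariance is the identity. Let $X=v^\top Y$ with $|v|=1$, so that $C(t)=v^\top e^{-t\mathbf A}v$ for $t\ge0$. If the numerical range of $\mathbf A$ lies in $a+\Lambda$, then $\|e^{-z\mathbf A}\|\le e^{-a\re z}$ on $V$, and $X$ belongs to the class.

We now turn to the drifts themselves and take $\psi=0$. Then $C$ determines $\mu$, and the spectral density is
$$\phi(\lambda)=\frac1\pi\int_0^\infty C(t)\cos(\lambda t)\,dt=\frac1\pi\int\frac{\alpha}{\alpha^2+\lambda^2}\,\mu(d\alpha).$$
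The function $\omega$ vanishes on the imaginary axis and extends harmonically across it by reflection. If $S$ has positive capacity, its derivative $\omega'(0)$ along the real axis is positive by Hopf's lemma.

\head{Theorem 2.} {\it Let $\psi=0$, let $S$ have positive capacity, and put $A_n=\frac12\,\omega'(0)\log n$.
\begin{enumerate}
\item For every continuous function $h$ on $[0,\infty]$,
\begin{equation}\label{res}
\lim_{n\to\infty}R_n\Big(\int h(\alpha/A_n)\,\mu(d\alpha)\Big)=\frac12\Big(\max_{[1,\infty]}h-\min_{[1,\infty]}h\Big).
\end{equation}
\item For every frequency $\lambda$,
\begin{equation}\label{spec}
\lim_{n\to\infty}A_n\,R_n(\phi(\lambda))=\frac1{2\pi}.
\end{equation}
\end{enumerate}}

The right side of (\ref{res}) is the error that remains if one is told $\mu$ exactly below $A_n$ and nothing else. We therefore call $A_n$ the resolution limit.

The upper bounds in both theorems are proved for estimators built from (\ref{est}), applied to a subsequence of the samples, with $L$ large. The proofs also give the following.

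\head{Corollary 1.} {\it Let $\cE$ be a finite union of nondegenerate closed intervals, bounded or not. Theorems 1 and 2 remain true if the infimum over schemes is replaced by any one renewal scheme whose spacing density is positive almost everywhere on $\cE$.}

\section{Optimal sampling scheme}\label{s4}

We compare two special cases: sampling subject only to a minimum separation, and uniform sampling at the fastest permitted rate.

First let $\cE=S=[\delta,\infty)$. For $\psi=0$ we have $\omega(z)=\frac2\pi\re\arcsin(z/\delta)$, since this bounded harmonic function has the required boundary values. A power map gives, for general $\psi$,
$$\omega(t)=\frac2\pi\arcsin\Big\{(t/\delta)^{\pi/(\pi-2\psi)}\Big\},\qquad 0<t<\delta .$$
The exponent tends to zero as $\psi\to\pi/2$, in agreement with the negative result of Srivastava and Sengupta (2011) for unrestricted spectra. For real drifts, Theorem~2 gives
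$$A_n=\frac{\log n}{\pi\delta},\qquad R_n(\phi(\lambda))\sim\frac{\delta}{2\log n}.$$
By Corollary~1 these limits are attained by truncated Poisson sampling, whose spacing density is $f(x)=\beta e^{-\beta(x-\delta)}$ for $x\ge\delta$, whatever the value of $\beta>0$.

For this scheme a single explicit moment attains the exact order of the error. Let $\nu=\pi^{-1}\log(n/\log n)$, $q(x)=xe^{-\beta x}/(x+\delta)^2$ and
\begin{equation}\label{w}
w(x)=\frac{e^{\nu\arccos(t/\delta)}}{\pi}\,\frac{q(x)}{q(t)}\,\frac{\sin\{\nu\arccosh(x/\delta)\}}{x-t},\qquad x\ge\delta .
\end{equation}

\head{Theorem 3.} {\it Let $\psi=0$, $\cE=[\delta,\infty)$, $0<t<\delta$ and $\omega=\frac2\pi\arcsin(t/\delta)$. Then
$$R_n(C(t))\asymp n^{-\omega/2}(\log n)^{-(1-\omega)/2}.$$
This order is attained by $T_n(w/f)$ under truncated Poisson sampling.}

\bigskip
Next let $\cE=\{\delta\}$. Then $S$ is countable, $\omega=0$, and Theorem~1 rules out any polynomial rate. The precise behaviour is as follows.

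\head{Theorem 4.} {\it Let $\psi=0$, and let $\cE=\{\delta\}$ or $\cE=\{\delta,2\delta,\dots\}$.
\begin{enumerate}
\item For $0<t<\delta$, we have $R_n(C(t))\asymp(\log n)^{-2t/\delta}$.
\item The limits (\ref{res}) and (\ref{spec}) hold with $A_n=(2\log\log n)/\delta$. In particular, $R_n(\phi(\lambda))\sim\delta/(4\pi\log\log n)$.
\end{enumerate}}

At the lag $t=\delta/2$, for example, the best error is of order $1/\log n$ under uniform sampling and of order $n^{-1/6}(\log n)^{-1/3}$ under truncated Poisson sampling. This is so although every spacing of the second scheme is longer than every spacing of the first.

\section{Conclusion}

For superpositions of continuous time AR(1) processes, the best polynomial rate under a sampling constraint is given by the harmonic measure of the observable lags. Its value at $t$ is the exponent for the covariance at lag $t$. For real drifts, its slope at the origin gives the largest resolvable drift and the exact asymptotic error for the spectral density. Truncated Poisson sampling attains these limits under a minimum separation, adaptive sampling does not improve them, and uniform sampling falls short of all of them.

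The resolution limits are asymptotic and should not be used as finite sample formulas: the two expressions for $A_n$ in Section~\ref{s4} cross only near $n=10^8$. We have not determined the leading constant in Theorem~3, which would be needed to select $\beta$, or the resolution limit for complex drifts.

\section{Appendix}

We rescale time so that $\delta=1$. The positive constants $K$ and $c$ may change from line to line, and depend neither on $n$ nor on the process. We write $S_L=S\cap[1,L]$, always with $L>\min\cE$.

\head{Proof of Proposition 1.} Given the sampling times, $T_n(r)$ has mean $n^{-1}\sum_kr(\Delta_k)C(\Delta_k)$. This has expectation $\int rC\,dQ$ and variance at most $n^{-1}\int r^2dQ$. Condition (\ref{four}) gives $EX_0^4\le M+1$. It also bounds the conditional variance of $T_n(r)$ by
$$\frac{M+1}{n^2}\sum_{j,k}|r(\Delta_j)r(\Delta_k)|\,e^{-a(|j-k|-1)_+}\le\frac K{n^2}\sum_kr(\Delta_k)^2 .$$
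Take expectations and add the two contributions.\done

\head{Proof of Proposition 2.} Put $\rho=e^{-a}$ and $\ell=(1-\rho)/(1+\rho)$. In Parts (i) and (ii) the times are fixed, with spacings in $\cE$.

\step{Part (i): covariance matrices.} The covariance matrix $\Sigma$ of the samples satisfies
\begin{equation}\label{eig}
\ell I\le\Sigma\le\ell^{-1}I .
\end{equation}
The upper bound follows from $|\Sigma_{ij}|\le\rho^{|i-j|}$. For the lower bound, consider first a single real drift $\alpha\ge a$, and let $\rho_j=e^{-\alpha\Delta_j}\le\rho$. The autoregressive representation gives
$$x^\top\Sigma^{-1}x=x_0^2+\sum_{j\ge1}\frac{(x_j-\rho_jx_{j-1})^2}{1-\rho_j^2}\le\frac{(1+\rho)^2}{1-\rho^2}|x|^2=\ell^{-1}|x|^2 .$$
For complex $\alpha$, the matrix is the real part of a conjugate of the matrix for $\re\alpha$ by a diagonal unitary matrix. This operation and averaging over $\mu$ preserve the lower bound.

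\step{Part (ii): one prediction step.} Under $\mu_i$, the law of $X_{t_k}$ given $x=(X_{t_{k-j}})_{j=1}^k$ is $N(b_i^\top x,v_i)$. Here $b_i=\Sigma_i^{-1}c_i$ and $v_i=1-c_i^\top b_i\in[\ell,1]$, where $\Sigma_i$ is the covariance matrix of $x$ and $c_i=Cov(x,X_{t_k})$. We use exponential weights, as in Combes and Thomas (1973). Choose $p\in(1,1/\rho)$ with $2\sum_{m\ge1}(p^m-1)\rho^m\le\ell/2$, and let $W={\rm diag}(p,\dots,p^k)$. Bounding row and column sums gives
$$\|W\Sigma_iW^{-1}-\Sigma_i\|\le\ell/2,\qquad\|W(\Sigma_0-\Sigma_1)W^{-1}\|\le K\varepsilon .$$
Hence $\|W\Sigma_i^{-1}W^{-1}\|\le2/\ell$. Also $|Wc_i|\le K$ and $|W(c_0-c_1)|\le K\varepsilon$. From
$$b_0-b_1=\Sigma_1^{-1}\{c_0-c_1-(\Sigma_0-\Sigma_1)b_0\}$$
we obtain $|W(b_0-b_1)|\le K\varepsilon$, and then $|v_0-v_1|\le K\varepsilon$. The divergence between the two conditional laws is therefore at most
\begin{equation}\label{one}
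K\big\{(v_0-v_1)^2+((b_0-b_1)^\top x)^2\big\}\le K\varepsilon^2\Big(1+\sum_{j=1}^kp^{-2j}X_{t_{k-j}}^2\Big).
\end{equation}

\step{Part (iii): general schemes.} Each $t_k$ is a function of $U$ and the earlier samples. By induction on $k$, the conditional law of the process given these variables is the Gaussian law obtained by treating the realized times as fixed. So (\ref{one}) still applies, and the chain rule bounds the total divergence by $K\varepsilon^2(n+E_0\sum_kX_{t_k}^2)$. The standardized prediction errors $Z_0,\dots,Z_n$ are standard normal under $\mu_0$. For every realization, $\sum Z_k^2$ is the quadratic form of the samples in their inverse covariance matrix at the realized times. By (\ref{eig}), $\sum X_{t_k}^2\le\ell^{-1}\sum Z_k^2$, and the right side has mean $(n+1)/\ell$.\done

\bigskip
We use Proposition~2 as follows. If a parameter takes the values $\theta_0$ and $\theta_1$ under the two processes, then
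\begin{equation}\label{lecam}
R_n(\theta)^2\ge\tfrac14(\theta_0-\theta_1)^2\max\Big\{\tfrac12e^{-Kn\varepsilon^2},\ 1-\sqrt{Kn\varepsilon^2/2}\Big\}.
\end{equation}
Indeed, $(\hat\theta-\theta_0)^2+(\hat\theta-\theta_1)^2\ge(\theta_0-\theta_1)^2/2$, and the maximum is a lower bound for $\int\min(dP_0,dP_1)$ (Tsybakov, 2009, Section 2.4).

Call $D$ a \emph{perturbation} if $D(x)=\int\re e^{-\alpha x}\sigma(d\alpha)$ for a real measure $\sigma$ on $\Lambda$ with total mass zero and total variation at most $2$. Translate the positive and negative parts of $\sigma$ by $a$, and add the same atom at $a$ to make both probability measures. This gives $C_{\mu_0}(x)-C_{\mu_1}(x)=e^{-ax}D(x)$ for $x\ge0$. Thus, for any perturbation,
\begin{equation}\label{pert}
\sup_S|D|\le Kn^{-1/2}\quad\Longrightarrow\quad R_n(C(t))\ge c\,|D(t)| .
\end{equation}

We also need two facts from potential theory (Port and Stone, 1978; Ransford, 1995). For a Borel set $J\subset S$, let $\omega(z,J)$ be the probability that the Brownian motion hits $S$ before leaving $V$, and first does so in $J$. This is harmonic in $z$ on the connected set $V\setminus S$, so the measures $\omega(z,\cdot)$ all have the same null sets. The two constants theorem states that, if $F$ is analytic with $|F|\le1$ on $V$ and $|F|\le\varepsilon\le1$ on $J$, then
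\begin{equation}\label{two}
|F(z)|\le\varepsilon^{\omega(z,J)} .
\end{equation}
It holds equally with any compact subset of $(0,\infty)$ in place of $S$.

Second, for compact $I\subset(0,\infty)$, let $\omega_I(z)$ be the probability of hitting $I$ before the imaginary axis. If $I$ is a finite union of nondegenerate intervals, there is a finite positive measure $\gamma$ on $I$ without atoms, the Green equilibrium measure, such that for $\re z>0$
\begin{equation}\label{green}
\omega_I(z)=\int g(z,y)\,\gamma(dy),\qquad g(z,y)=\log\Big|\frac{y+z}{y-z}\Big| .
\end{equation}
In particular, the integral equals $1$ on $I$.

By a Blaschke product we mean a finite product $B(z)=\prod_i(y_i-z)/(y_i+z)$ with all $y_i>0$. Its modulus is at most $1$ in the right half plane and equals $1$ on the imaginary axis.

\head{Lemma 1.} {\it Let $S'\subset(0,\infty)$ be compact and nonempty, let $t\in(0,\infty)\setminus S'$, and let $\eta>0$. For all large $N$ there is a Blaschke product, with zeros in a fixed compact subset of $(0,\infty)$, such that
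$$\sup_{S'}|B|\le e^{-N},\qquad|B(t)|\ge e^{-N(\omega_{S'}(t)+\eta)},\qquad\sum_i\frac2{y_i}\le N(\omega_{S'}'(0)+\eta).$$}

\noindent{\it Proof.} Let $I$ be the set of real points within a small distance of $S'$. It is a finite union of closed intervals and contains neither $0$ nor $t$. As $I$ shrinks to $S'$, the function $\omega_I$ decreases to $\omega_{S'}$, by compactness of the stopped Brownian path. After reflection these functions are bounded and harmonic near $0$, so their derivatives at $0$ converge as well. Fix $I$ so that $\omega_I(t)$ and $\omega_I'(0)$ are within $\eta/2$ of their limits.

Let $|\gamma|$ be the mass of $\gamma$. Choose $\min I=y_0<\dots<y_m=\max I$ in $I$ so that each cell $[y_{j-1},y_j]$ has mass $|\gamma|/m$, and let $B$ have these zeros. The function $g(x,\cdot)$ increases to the left of $x$ and decreases to its right. For $x\in I\cap[y_{j-1},y_j]$, comparing each other cell with its endpoint nearest to $x$ gives
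$$-\log|B(x)|=\sum_ig(x,y_i)\ge\frac m{|\gamma|}\Big(1-\int_{y_{j-1}}^{y_j}g(x,y)\,\gamma(dy)\Big).$$
By Dini's theorem, $\int(g(x,y)-H)_+\gamma(dy)\to0$ uniformly on $I$ as $H\to\infty$. Hence the integral over one cell tends to zero, uniformly in $x$, as $m\to\infty$. The empirical distribution of the $y_i$ converges weakly to $\gamma/|\gamma|$. So (\ref{green}) and its derivative at $0$ give
$$-\log|B(t)|=\frac m{|\gamma|}(\omega_I(t)+o(1)),\qquad\sum_i\frac2{y_i}=\frac m{|\gamma|}(\omega_I'(0)+o(1)).$$
Take $m=\lceil(1+\eta')|\gamma|N\rceil$ with $\eta'>0$ small enough.\done

\head{Proof of Theorem 1.}

\step{Part (i): the upper bound.} We may assume that $\omega(t)>0$, and take $L$ so large that $\omega(t,S_L)>0$. We first arrange that a subsequence of at least $cn$ samples forms a renewal scheme whose law $Q$ has the property
\begin{equation}\label{ac}
\omega(t,\cdot)\ll Q\quad\mbox{on }S_L .
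\end{equation}
For general $\cE$, let $Q$ be the normalized restriction of $\omega(t,\cdot)$ to $S_L$. Draw independent lags from $Q$ and realize each as a sum of at most $L$ elements of $\cE$. Choosing the lexicographically first among the shortest representations makes this measurable. The endpoints of the blocks form the required subsequence.

In the setting of Corollary~1, let $f$ be the spacing density and $l=\lceil L\rceil$. Pass from one retained sample to the next by an independent number of steps, uniform on $\{1,\dots,l\}$. Then $Q$ has density $l^{-1}\sum_{j\le l}f^{*j}$, which is positive almost everywhere on $S_L$. The set $S$ is a locally finite union of intervals, on which harmonic measure is absolutely continuous. So (\ref{ac}) holds again.

Compute (\ref{est}) from the subsequence and put $\hat C=C_{\hat\mu}$. For the larger class, minimize over its covariances instead. Proposition~1 still holds there, with the same proof. Functions analytic and bounded by $1$ on $V$ are approximated on $[1,L]$ by polynomials of degree $m$ with error at most $Ke^{-cm}$, by Bernstein's theorem (DeVore and Lorentz, 1993, Chapter 7). Proposition~1 and the triangle inequality therefore give $E\|\hat C-C\|_Q^2\le K(\log n)^2/n$. Let
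$$\xi=(\|\hat C-C\|_Q+1/n)\log n,\qquad J=\{x\in S_L:|\hat C(x)-C(x)|>\xi\}.$$
Then $E\xi^2\le K(\log n)^4/n$, and $Q(J)\le(\log n)^{-2}$ for every realization. Applying (\ref{two}) to $(\hat C-C)/2$ gives
\begin{equation}\label{up}
|\hat C(z)-C(z)|\le2\min(1,\xi)^{\omega(z,S_L\setminus J)},\qquad z\in V\setminus S .
\end{equation}
By (\ref{ac}), $\omega(t,J)\to0$ uniformly over realizations. So for $0<\omega_1<\omega(t,S_L)$ and large $n$, Jensen's inequality yields
$$E(\hat C(t)-C(t))^2\le4(E\xi^2)^{\omega_1}\le K\{(\log n)^4/n\}^{\omega_1}.$$
Since $\omega(t,S_L)\to\omega(t)$ as $L\to\infty$, the upper bound follows.

\step{Part (ii): the lower bound.} Fix $\eta>0$, $L\ge1/\eta$ and $\vartheta\in(\pi/2-\psi,\pi)$. Let $\omega^\vartheta(t)$ be the probability of hitting $S$ before leaving the wider sector $|\arg z|<\vartheta$. The map $z\mapsto z^p$, $p=\pi/(2\vartheta)$, takes this sector onto the right half plane. Apply Lemma~1 to the images of $S_L$ and $t$, with $N=\frac12\log n$, and define
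$$F(z)=B(z^p)\,\frac{z^p}{(1+z^p)^2}.$$
On the closed sector, $|F(z)|\le\min(|z|^p,|z|^{-p})$. We have $|F|\le n^{-1/2}$ on $S_L$. By conformal invariance of harmonic measure, $|F(t)|\ge c\,e^{-N(\omega^\vartheta(t)+\eta)}$.

We claim that $F/K$ is a perturbation, with $K$ independent of $n$. Cauchy's formula and the symmetry $F(\bar z)=\overline{F(z)}$ give, for $x>0$,
$$F(x)=\frac1\pi\im\int_0^{\infty e^{i\vartheta}}\frac{F(z)}{x-z}\,dz .$$
Put $\alpha_0=e^{i\psi'}$, where $\psi'=0$ if $\psi=0$, and otherwise $0<\psi'<\psi$ with $\vartheta+\psi'>\pi/2$. On the ray of integration, $\re(\alpha_0z)=-c|z|$ and $(x-z)^{-1}=\alpha_0\int_0^\infty e^{-s\alpha_0(x-z)}ds$. By Fubini's theorem, there is a complex function $k$ with
$$F(x)=\re\int_0^\infty e^{-s\alpha_0x}k(s)\,ds,\qquad\int_0^\infty|k|\le K\int_0^\infty|F(re^{i\vartheta})|\frac{dr}r\le K .$$
If $\psi=0$, this is already a representation by the real measure $\re k(s)\,ds$.

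If $\psi>0$, we must also represent $\im e^{-s\alpha_0x}$. By the Cauchy-Riemann equations, $\im e^{-\alpha_0x}$ is the integral, over the vertical segment from $\re\alpha_0$ to $\alpha_0$, of the horizontal derivative of the harmonic function $u(\alpha)=\re e^{-\alpha x}$. That derivative equals $(\pi r)^{-1}\int_0^{2\pi}u(\alpha+re^{iv})\cos v\,dv$. For a small fixed $r$, all these circles lie in $\Lambda$. So $\im e^{-\alpha_0x}=\int\re e^{-\alpha x}\sigma_0(d\alpha)$ for all $x$, with one finite real measure $\sigma_0$ on $\Lambda$. Replace $x$ by $sx$ and integrate against $\im k(s)$.

In both cases $F$ is represented by a real measure on $\Lambda$ with total variation at most $K$. Its mass is $F(0+)=0$, which proves the claim.

Translating the measure by $\eta N$ shows that $D(x)=e^{-\eta Nx}F(x)/K$ is a perturbation too. Since $\eta L\ge1$, we have $|D|\le n^{-1/2}/K$ on all of $S$. By (\ref{pert}),
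$$R_n(C(t))\ge c\,n^{-(\omega^\vartheta(t)+\eta+\eta t)/2}.$$
As $\vartheta\downarrow\pi/2-\psi$, the exit time from the wider sector decreases almost surely to the exit time from $V$, when the path is at a positive distance from $S$. Hence $\omega^\vartheta(t)\to\omega(t)$. Letting $\eta\to0$ as well completes the proof.\done

\bigskip
From now on $\psi=0$. The next three lemmas serve for Theorems 2 to 4.

\head{Lemma 2.} {\it Let $F$ be analytic in the right half plane, continuous and $O(1/|z|)$ at infinity in its closure, and real on $(0,\infty)$. Suppose that $F(iy)$ is continuously differentiable in $y$ with a square integrable derivative. Then $F(z)=\int_0^\infty e^{-\alpha z}s(\alpha)\,d\alpha$ for $\re z\ge0$, where $s$ is real and, for every real $\alpha_0$,
$$\|s\|_1^2\le\|F(iy)\|_2\,\Big\|\frac d{dy}\big\{e^{i\alpha_0y}F(iy)\big\}\Big\|_2 .$$}

\noindent{\it Proof.} The Paley-Wiener theorem gives the representation with a real $s\in L^2(0,\infty)$. The Cauchy-Schwarz inequality gives $\|s\|_1^2\le(\pi/r)(r^2\|s\|_2^2+\|(\alpha-\alpha_0)s\|_2^2)$ for every $r>0$. Minimize over $r$ and use Plancherel's identity.\done

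\head{Lemma 3.} {\it Let $A_n\to\infty$. Suppose that for each $\kappa\in(0,1)$ there are $K$, $t_*>0$, a scheme and an estimator $\hat\mu$ of the drift distribution such that
\begin{equation}\label{good}
|C_{\hat\mu}(t)-C_\mu(t)|\le Ke^{-\kappa A_nt}\qquad\mbox{for all }0<t\le t_*,
\end{equation}
with probability $1-o(A_n^{-2})$ uniformly over $\cP$. Then the upper bounds in (\ref{res}) and (\ref{spec}) hold.}

\medskip\noindent{\it Proof.} Write $A=A_n$ and $k(\alpha)=\alpha/(\alpha^2+\lambda^2)$. Fix $0<\kappa'<\kappa$. Let $\chi$ be continuous with values in $[0,1]$, equal to $1$ on $[0,\kappa']$ and to $0$ on $[\kappa,\infty)$. Let $\sigma_n$ be any sequence of differences $\hat\mu-\mu$ satisfying (\ref{good}), and let $F_n$ be their Laplace transforms. We claim that, for every continuous $h$,
\begin{equation}\label{claim}
\int(h\chi)(\alpha/A)\,\sigma_n(d\alpha)\to0,\qquad A\int k(\alpha)\chi(\alpha/A)\,\sigma_n(d\alpha)\to0 .
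\end{equation}

Passing to subsequences, we may assume that the images of $\sigma_n$ under $\alpha\mapsto\alpha/A$ converge to a finite measure $\sigma$, when tested against continuous functions on $[0,\infty)$ that vanish at infinity. By (\ref{good}), $|\int e^{-ju}\sigma(du)|\le Ke^{-\kappa j}$ for $j\ge1$. These integrals are the moments of the image of $\sigma$ under $u\mapsto e^{-u}$. The Cauchy transform of that image therefore extends analytically to $|z|>e^{-\kappa}$. By Stieltjes inversion, $\sigma$ vanishes on $[0,\kappa)$. This proves the first limit in (\ref{claim}).

For the second, note that $|F_n|\le e^{-cA}$ on $I=[t_*/2,t_*]$ for large $n$. By (\ref{green}), $\omega_I(t)\ge c/t$ for $t\ge t_*$. So (\ref{two}) gives $|F_n(t)|\le2e^{-cA/t}$ for such $t$. Also $|F_n(t)|\le2e^{-at}$. Splitting the integral at $\sqrt A$ shows that $\int_{t_*}^\infty|F_n|=o(1/A)$. By (\ref{good}) and dominated convergence,
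$$A\int k\,d\sigma_n=\int_0^\infty F_n(\tau/A)\cos(\lambda\tau/A)\,d\tau\to\int\frac{\sigma(du)}u .$$
The function $Ak(Au)(1-\chi(u))$ converges uniformly to $(1-\chi(u))/u$. Hence $A\int k(\alpha)(1-\chi(\alpha/A))\,d\sigma_n$ has the same limit, and subtraction proves the claim. Since the sequence was arbitrary, (\ref{claim}) holds uniformly on the event (\ref{good}).

Let $\bar h$ be the midpoint of the range of $h$ on $[\kappa',\infty]$. We use the estimators
$$\bar h+\int\{(h-\bar h)\chi\}(\alpha/A)\,\hat\mu(d\alpha),\qquad\frac1\pi\int k(\alpha)\chi(\alpha/A)\,\hat\mu(d\alpha)+\frac1{2\pi\kappa'A}.$$
On the event (\ref{good}), the error of the first is at most $\max_{[\kappa',\infty]}|h-\bar h|+o(1)$. Since $0\le k(\alpha)(1-\chi(\alpha/A))\le1/(\kappa'A)$, the error of the second is at most $(1+o(1))/(2\pi\kappa'A)$. Both errors are always bounded, so the complementary event adds $o(A^{-2})$ to the mean squared errors. Let $\kappa',\kappa\to1$.\done

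\head{Lemma 4.} {\it Let $A_n\to\infty$. Suppose that for each $\kappa>1$ there are Blaschke products $B_n$, with zeros $y_i\ge c$, such that for large $n$
$$b_n:=\kappa A_n-\sum_i\frac2{y_i}\ge cA_n,\qquad\sup_{x\in S}|B_n(x)|e^{-b_nx}=o(n^{-1/2}).$$
Then the lower bounds in (\ref{res}) and (\ref{spec}) hold.}

\medskip\noindent{\it Proof.} Write $A=A_n$ and $G_n(z)=B_n(z/A)e^{-b_nz/A}$. We have $\log\{(y-z)/(y+z)\}=-2z/y+O(|z/y|^3)$ for small $z/y$, and $\sum_i(Ay_i)^{-3}=O(A^{-2})$. So $G_n(z)\to e^{-\kappa z}$ locally uniformly in the plane. On the imaginary axis, $|G_n|=1$ and $|G_n'|\le\kappa$.

Let $\chi_0$ and $\chi_1$ be smooth probability densities with disjoint compact supports in $(\kappa,\infty)$. Let $F$ be the Laplace transform of $\chi=\chi_0-\chi_1$, and put $F_n(z)=G_n(z)e^{\kappa z}F(z)$. In the right half plane, $|e^{\kappa z}F(z)|\le\min(2,K/|z|)$. By dominated convergence, $(F_n-F)(iy)$ and its derivative tend to zero in $L^2$. By Lemma~2, $F_n$ is the Laplace transform of a real function $s_n$ with $\|s_n-\chi\|_1\to0$. Moreover $\int s_n=F_n(0)=0$, so the positive and negative parts of $s_n$ have a common integral $m_n\to1$.

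Let $\mu_0$ and $\mu_1$ be the laws of $a+Au$ when $u$ has density $s_n^+/m_n$ and $s_n^-/m_n$, respectively. Then
$$C_{\mu_0}(x)-C_{\mu_1}(x)=e^{-ax}F_n(Ax)/m_n ,$$
so Proposition~2 applies with $n\varepsilon^2\to0$. We have $\int h(\alpha/A)\,d(\mu_0-\mu_1)\to\int h\chi$. Since $|F_n(\tau)|\le2e^{-c\tau}$ for $\tau>0$, the two spectral densities satisfy
$$\pi A\{\phi_0(\lambda)-\phi_1(\lambda)\}=\frac1{m_n}\int_0^\infty e^{-a\tau/A}\cos(\lambda\tau/A)F_n(\tau)\,d\tau\to\int\frac{\chi(u)}u\,du .$$
By the choice of $\kappa$, $\chi_0$ and $\chi_1$, we can bring $\int h\chi$ arbitrarily close to $\max_{[1,\infty]}h-\min_{[1,\infty]}h$. Another choice brings $\int\chi(u)u^{-1}du$ arbitrarily close to $1$. Now apply (\ref{lecam}).\done

\head{Proof of Theorem 2.}

\step{Part (i): the upper bounds.} Fix $0<\kappa<\kappa_1<1$, and use the scheme and estimator from the proof of Theorem~1. For any Borel set $J\subset S$, the function $\omega(\cdot,J)$ extends by odd reflection to a harmonic function on $|z|<1$ bounded by $1$. If a sequence of such functions tends to zero pointwise, their gradients tend to zero uniformly on $|z|\le1/2$. This applies to $\omega(\cdot,S\setminus S_L)$ as $L\to\infty$. By (\ref{ac}), it also applies to $\omega(\cdot,J)$ as $Q(J)\to0$ with $J\subset S_L$. We can therefore fix $L$ and $t_*$ so that, for large $n$ and every realization of the set $J$ in (\ref{up}),
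$$\omega(t,S_L\setminus J)\ge\kappa_1\omega'(0)\,t,\qquad0<t\le t_* .$$
The event $\xi>n^{-\kappa/(2\kappa_1)}$ has probability at most $K(\log n)^4n^{\kappa/\kappa_1-1}$. Outside it, (\ref{up}) gives (\ref{good}). So Lemma~3 applies.

\step{Part (ii): the lower bounds.} Given $\kappa>1$, put $\eta=(\kappa-1)\omega'(0)/3$ and $N=\frac12\log n+\log\log n$. Apply Lemma~1 to $S_L$, with $L\ge1/\eta$ and $t=1/2$. Since $\omega_{S_L}\le\omega$, we have $\sum2/y_i\le N(\omega'(0)+\eta)$. Hence $b_n\ge\eta N$ for large $n$. It follows that $|B_n(x)|e^{-b_nx}\le e^{-N}=o(n^{-1/2})$, both on $S_L$ and for $x\ge L$. So Lemma~4 applies.\done

\head{Proof of Corollary 1.} The upper bounds used only a renewal subsequence satisfying (\ref{ac}). For these schemes it was constructed, for every $L$, in the proof of Theorem~1. The lower bounds hold for all schemes.\done

\head{Proof of Theorem 3.} Recall that $e^{\pi\nu}=n/\log n$, $\arcsin t=\pi\omega/2$ and $\arccos t=\pi(1-\omega)/2$.

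\step{Part (i): the upper bound.} On the right half plane slit along $[1,\infty)$, let
$$G(z)=\frac{q(z)}{q(t)}\exp\{\nu(\arcsin z-\arcsin t)\}.$$
There $0<\re\arcsin z<\pi/2$, so $G(z)=O(1/|z|)$ at infinity. The boundary values of $\arcsin z$ are $i\arcsinh y$ at $z=iy$, and $\pi/2\pm i\arccosh x$ on the upper and lower sides of the slit. Apply Cauchy's formula to $G(z)e^{-\alpha z}$ at the point $t$, where $G(t)=1$. The two sides of the slit combine to give (\ref{w}), and for all $\alpha\ge0$
\begin{equation}\label{carl}
e^{-\alpha t}-\int_1^\infty w(x)e^{-\alpha x}dx=\frac{e^{-\pi\nu\omega/2}}{2\pi q(t)}\int_{-\infty}^\infty e^{i\Phi(y)}v(y)\,dy ,
\end{equation}
where $\Phi(y)=\nu\arcsinh y-(\alpha+\beta)y$ and $v(y)=iy/\{(1+iy)^2(t-iy)\}$.

Van der Corput's lemma bounds the last integral, over any interval, by $K(\min|\Phi''|)^{-1/2}(\sup|v|+\int|v'|)$; see Stein (1993, Chapter VIII). Put $d_j=\min(2^j,2^{-2j})$ for $j\in\mathbb Z$. On $2^j\le|y|\le2^{j+1}$ we have
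$$|\Phi''(y)|=\frac{\nu|y|}{(1+y^2)^{3/2}}\ge c\nu d_j,\qquad\sup|v|+\int|v'|\le Kd_j .$$
Since $\sum d_j^{1/2}<\infty$, the right side of (\ref{carl}) has modulus at most $K\nu^{-1/2}e^{-\pi\nu\omega/2}$, uniformly in $\alpha$. Integrating over $\mu$ gives the same bound for the bias of $T_n(w/f)$. By Proposition~1, the variance is at most $Kn^{-1}\int w^2/f\le Kn^{-1}e^{\pi\nu(1-\omega)}$. The squared bias and the variance are thus both $O(n^{-\omega}(\log n)^{\omega-1})$.

\step{Part (ii): the lower bound.} Let
$$F(z)=e^{-\pi\nu/2}\cosh(\nu\arccos z)\,\frac z{(1+z)^2}.$$
The function $\cosh(\nu\arccos z)$ has the same boundary value $\cos(\nu\arccosh x)$ on both sides of the slit. So $F$ is analytic in the whole right half plane, and $|F|\le e^{-\pi\nu/2}$ on $S$. We also have $|F(z)|\le K/(1+|z|)$, $|F'(iy)|\le K\nu/(1+|y|)$ and $F(0)=0$. By Lemma~2 with $\alpha_0=0$, the function $D=F/(K\sqrt\nu)$ is a perturbation. It satisfies $\sup_S|D|\le Kn^{-1/2}$ and $D(t)\ge c\nu^{-1/2}e^{-\pi\nu\omega/2}$. Now apply (\ref{pert}).\done

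\head{Proof of Theorem 4.} Here $S=\{1,2,\dots\}$ and $A_n=2\log\log n$.

\step{Part (i): the upper bounds.} Sample with unit spacing and let $m=\lfloor(\log n)/16\rfloor$. For $1\le k\le m$, Proposition~1 applied to every $k$th sample gives an unbiased estimator $\tilde c_k$ of $C(k)$ with variance at most $Km/n$. Let $\hat\mu$ minimize $\max_{1\le k\le m}|C_\mu(k)-\tilde c_k|$ to within $1/n$. With probability at least $1-Km^2n^{-1/2}$,
\begin{equation}\label{grid}
\max_{0\le k\le m}|C_{\hat\mu}(k)-C(k)|\le3n^{-1/4}.
\end{equation}

Jackson's theorem approximates a continuous function on $[-1,1]$ by a polynomial of degree $2m$, with error at most a universal constant times its largest second difference of step at most $1/m$ (DeVore and Lorentz, 1993, Chapter 7). For $|y|^{2t}$ this is at most $Km^{-2t}$, uniformly in $0<t\le1$. Take the even part of the polynomial and put $x=y^2$. We obtain a polynomial $P$ of degree at most $m$ with $|x^t-P(x)|\le Km^{-2t}$ on $[0,1]$.

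Since $P$ is bounded by $K$ on $[0,1]$, its coefficients in the shifted Chebyshev polynomials are bounded by $K$. The absolute values of the coefficients of the $j$th such polynomial sum to at most $6^j$. So those of $P$ sum to at most $K6^m\le Kn^{1/8}$. Put $x=e^{-\alpha}$ and integrate against $\hat\mu-\mu$. On the event (\ref{grid}),
$$|C_{\hat\mu}(t)-C(t)|\le Km^{-2t}+Kn^{-1/8}\le K(\log n)^{-2t}=Ke^{-A_nt},\qquad0<t\le1 .$$
This gives the upper bound in the first assertion. By Lemma~3 it also gives the upper bounds in the second.

\step{Part (ii): the lower bounds.} Now let $m=\lceil\log n\rceil$, and let $B$ be the Blaschke product with zeros $1,\dots,m$. Then $\sum_{k\le m}2/k=A_n+O(1)$, and $|B(x)|e^{-bx}\le1/n$ on $S$ whenever $b\ge1$. So Lemma~4 applies and completes the second assertion.

For the first, let $F(z)=B(z)e^{-z}z/(1+z)^2$ and $\alpha_0=1+\sum_{k\le m}2/k$. We have
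$$\Big|\frac d{dy}\big\{e^{i(\alpha_0-1)y}B(iy)\big\}\Big|=\sum_{k\le m}\frac{2y^2}{k(k^2+y^2)}\le K\log(2+|y|).$$
By Lemma~2, $F/K$ is a perturbation. Further, $|F|\le1/n$ on $S$, and
$$F(t)\ge c\prod_{k\le m}\frac{k-t}{k+t}\ge c\,m^{-2t}.$$
The result follows from (\ref{pert}).\done

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item A\"{\i}t-Sahalia, Y. and Mykland, P. A. (2003). The effects of random and discrete sampling when estimating continuous-time diffusions. {\it Econometrica}, 71:483--549.
\item Aizenberg, L. (1993). {\it Carleman's Formulas in Complex Analysis}. Kluwer.
\item Barndorff-Nielsen, O. E. (2001). Superposition of Ornstein-Uhlenbeck type processes. {\it Theory Probab. Appl.}, 45:175--194.
\item Berg, S. and Song, H. (2023). Efficient shape-constrained inference for the autocovariance sequence from a reversible Markov chain. {\it Ann. Statist.}, 51:2440--2470.
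\item Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
\item Chorowski, J. and Trabs, M. (2016). Spectral estimation for diffusions with random sampling times. {\it Stochastic Process. Appl.}, 126:2976--3008.
\item Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. {\it Comm. Math. Phys.}, 34:251--270.
\item DeVore, R. A. and Lorentz, G. G. (1993). {\it Constructive Approximation}. Springer.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. {\it Ann. Statist.}, 19:633--667.
\item Fisher, S. D. and Micchelli, C. A. (1980). The $n$-width of sets of analytic functions. {\it Duke Math. J.}, 47:789--801.
\item Masry, E. (1978). Poisson sampling and spectral estimation of continuous-time processes. {\it IEEE Trans. Inform. Theory}, 24:173--183.
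\item McWhirter, J. G. and Pike, E. R. (1978). On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind. {\it J. Phys. A}, 11:1729--1745.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Port, S. C. and Stone, C. J. (1978). {\it Brownian Motion and Classical Potential Theory}. Academic Press.
\item Ransford, T. (1995). {\it Potential Theory in the Complex Plane}. Cambridge University Press.
\item Shapiro, H. S. and Silverman, R. A. (1960). Alias-free sampling of random noise. {\it J. Soc. Indust. Appl. Math.}, 8:225--248.
\item Srivastava, R. and Li, P. (2013). Effect of sampling on the estimation of drift parameter of continuous time AR(1) processes. arXiv:1307.6865.
\item Srivastava, R. and Sengupta, D. (2011). Effect of inter-sample spacing constraint on spectrum estimation with irregular sampling. {\it IEEE Trans. Inform. Theory}, 57. arXiv:1004.4686.
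\item Stein, E. M. (1993). {\it Harmonic Analysis}. Princeton University Press.
\item Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. {\it BIT}, 60:901--915.
\item Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.
\item Zhang, K. (2026). How much rate heterogeneity can finite kinetic data hide? arXiv:2611.36950.
\end{list}

\end{document}
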